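# DEEP SOFTMAX ATTENTION AS AN AUTOCOVARIANCE READOUT: WHAT A TRANSFORMER KEEPS OF THE DYNAMICS OF ITS CONTEXT

Claude

*Autonomous unpublished manuscript*

## Abstract

On a long stationary context, the hidden state of a causal Transformer converges to a function of the current token and the one-token marginal. This limit is the same for a source, its time reversal and its shuffle. We ask where the temporal dependence goes and how much of it can be recovered. In every smooth position-free network of depth $L\ge2$, the first nonlinear correction to the limit has scale $(\log T)^{L-1}/T$, and its coefficient is an affine function of the one-sided sum $G$ of the token autocovariances. Two results build on this mechanism. (i) From one context, a fixed two-layer network with uniform attention and a fixed probe recovers $G$. It thereby learns every irreducible aperiodic Markov chain at rate $(\log T)^{-1/2}$, with no positional encoding and no induction head. (ii) At logarithmic precision, this rate is optimal for uniform attention. For bounded logits, key dimension $d_k$ and $p$ bits of precision, the minimax rate over all positional encodings and feed-forward maps is of order $N^{-1/2}$, where $N=p\,(p/\log p)^{d_k}$. So $T$ tokens give $T$ samples of the marginal but, at logarithmic precision, only polylogarithmically many samples of the dynamics.

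## 1 Introduction

Softmax attention over a long context behaves like an average. Anonymous (2026) makes this precise for temporally dependent inputs. Under stationarity, ellipticity and strong mixing, attention reads out the covariance of the token marginal, and a multilayer Transformer approaches a context-free network with mean-square error $O(1/T)$.

Temporal dependence enters that analysis only through the constant in the error bound. Yet it is exactly what a model must estimate in order to learn a Markov chain in context. This raises our central question: what does the hidden state keep of the dynamics of its context, and how accurately can they be read back?

Let $\xi_t$ be the centered one-hot vector of the token $a_t$. We show that the terminal state of a depth-$L$ network satisfies

$$x_T^L=\widehat x^L(a_T)+(\text{linear sampling noise})+\frac{(\log T)^{L-1}}{T}\big(R(a_T;G)+o(1)\big),\qquad G:=\sum_{h\ge0}\mathbb E[\xi_t\xi_{t+h}^\top],$$

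where $\widehat x^L$ is the context-free network and $R$ is affine in $G$. The last term is smaller than the sampling noise, but a suitable network isolates it. This gives a very slow in-context learner, and we prove that the slowness is forced by attention itself.

The main results are the following.

- **The next term of the long-context limit.** Theorem 3.3 gives the expansion above at every depth $L\ge2$, under the mixing condition of Anonymous (2026) and without ellipticity.
- **Learning dynamics without positions.** Theorem 4.1 and Corollary 4.2 recover $G$, and then the transition matrix, using weights that do not depend on $T$.
- **An information bound.** Proposition 5.3 shows that a reversible summary with $M$ nats of memory separates nearby chains with the same marginal no better than $O(M)$ observed transitions do.
- **The optimal rate.** Theorem 5.4 determines the minimax risk up to constants for every key dimension.

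## 2 Related Work

**Attention in the long-context regime.** The closest work is Anonymous (2026), whose Corollary 5.1 gives the leading term of our expansion. Boursier & Boyer (2025), Bohbot et al. (2025) and Yang (2026) obtain convergence rates for independent tokens. Blumer et al. (2026) describe self-generated text by a limiting differential equation. We study a term that vanishes in these limits and records how the tokens depend on one another.

**In-context learning of Markov chains.** Edelman et al. (2024) and Rajaraman et al. (2024) use relative positions to fetch preceding tokens and then count transitions. Bondaschi et al. (2025) do the same with a convolution. Our learner in Section 4 never fetches a preceding token. It borrows the device of obtaining $1/t$ from a start token (Kazemnejad et al., 2023) and, like Chiang & Cholak (2022), it rescales a vanishing signal.

Lower bounds based on sensitivity (Hahn, 2020; Anonymous, 2026) do not survive such rescaling. Lower bounds based on memory size alone (Jelassi et al., 2024; Berg et al., 2024) cannot give our result, because all transition counts fit in $O(\log T)$ bits.

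**Sources of the techniques.** In time-series analysis, one-sided autocovariance sums appear as the bias in products of partial sums with increments (Phillips, 1988). Logarithmic averages have been used to estimate long-run variances (Peligrad & Shao, 1994). The relation between $G$ and the transition matrix is the fundamental-matrix identity of Kemeny & Snell (1960).

Our reduction of attention to running sums follows Katharopoulos et al. (2020) and Alman & Song (2023). The resulting bit count is the metric entropy of a class of entire functions (Kolmogorov & Tikhomirov, 1959). The first step of Proposition 5.3 adapts the argument of Nayak (1999) that a reversible automaton gains entropy whenever its state reveals the last symbol read. The new step converts this into a bound on the divergence between two sources.

## 3 Deep Attention as an Autocovariance Readout

Section 3.1 computes the second-order statistics of iterated running means. Section 3.2 uses them to expand the hidden state.

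**Notation.** Tokens take values in $[n]=\{1,\dots,n\}$, with $n\ge2$. We set $\lambda_t:=1+\log t$. The symbol $O_r(b_t)$ denotes a random quantity whose $L^r$ norm is at most $Cb_t$. Constants $c,C>0$ may change between occurrences and never depend on the position or the context length.

### 3.1 Running Means of a Mixing Source

Let $\alpha(h)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over all $t$, all events $A$ determined by the tokens up to $t$, and all events $A'$ determined by the tokens from $t+h$ on.

**Assumption 3.1** (Strongly mixing tokens). *The sequence $(a_t)_{t\ge1}$ is strictly stationary with marginal $\pi\in\mathbb R^n$, and $\tau_\alpha:=1+2\sum_{h\ge1}\sqrt{\alpha(h)}<\infty$.*

Let $e_t$ be the one-hot vector of $a_t$, and define

$$\xi_t:=e_t-\pi,\qquad \Gamma_h:=\mathbb E[\xi_t\xi_{t+h}^\top],\qquad G:=\sum_{h\ge0}\Gamma_h .$$

Reversing time transposes $G$. Making the tokens independent replaces $G$ by $\Gamma_0=\mathrm{diag}(\pi)-\pi\pi^\top$. The iterated running means are

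$$Z_t^0:=\xi_t,\qquad Z_t^{k+1}:=\frac1t\sum_{j\le t}Z_j^k .$$

The mean $Z_t^1$ contains each recent token with weight $1/t$, so its covariance with $\xi_t$ is about $G/t$. Summing over $t$ produces a logarithm.

**Lemma 3.2** (Second-order sums). *Under Assumption 3.1, for all integers $k,l\ge0$ with $k+l\ge1$,*

$$W_T^{k,l}:=\sum_{t\le T}Z_t^k(Z_t^l)^\top=\lambda_T\,G^{k,l}+O_1(\lambda_T^{1/2}).$$

*Here $G^{1,0}=G$, $G^{0,1}=G^\top$, $G^{k,0}=G^{0,k}=0$ for $k\ge2$, and*

$$G^{k,l}=G^{k-1,l}+G^{k,l-1}-\mathbf 1_{\{k=l=1\}}\Gamma_0\qquad(k,l\ge1).$$

*When $l=0$, the error is $O_2(\lambda_T^{1/2})$. The constants depend only on $n,k,l,\tau_\alpha$.*

The proof is in §A.2.

### 3.2 Expansion of the Hidden State

**Architecture.** Consider a causal GPT-2-style network with fixed weights, a smooth activation such as GELU, positive layer-normalization stabilizers and no positional encoding. The input $x_t^0=\widehat x^0(a_t)$ is the token embedding, and each layer has the form

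$$x_t^{\ell+1}=F^\ell\Big(x_t^\ell,\ \frac1t\sum_{j\le t}\psi^\ell(x_t^\ell,x_j^\ell)\Big).$$

The map $\psi^\ell$ lists the softmax numerator and denominator terms of every head. The map $F^\ell$ takes the ratios and applies the rest of the block. All states are bounded and the averaged denominators are bounded below. We may therefore take $F^\ell$ and $\psi^\ell$ to be smooth with bounded derivatives of each order.

The context-free network replaces each average by its marginal expectation:

$$\widehat x^{\ell+1}(a):=F^\ell\Big(\widehat x^\ell(a),\ \sum_b\pi_b\,\psi^\ell(\widehat x^\ell(a),\widehat x^\ell(b))\Big).$$

**Theorem 3.3** (Autocovariance readout). *Under Assumption 3.1, for every depth $L\ge2$,*

$$x_T^L=\widehat x^L(a_T)+\sum_{k=1}^LA_k(a_T)Z_T^k+\frac{\lambda_T^{L-1}}{T}R(a_T;G)+O_1\Big(\frac{\lambda_T^{L-3/2}}{T}\Big).\tag{1}$$

*The matrices $A_k(a)$ and the affine maps $R(a;\cdot)$ depend only on the weights and on $\pi$. In particular, if $\pi_a>0$, then*

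$$\frac{T}{(\log T)^{L-1}}\Big(\mathbb E[x_T^L\mid a_T=a]-\widehat x^L(a)\Big)\xrightarrow[T\to\infty]{}R(a;G).\tag{2}$$

The proof is in §A.3. To this order, the mean hidden state depends on the law of the source only through $(\pi,G)$. The map $R$ can vanish for particular weights, so we next exhibit a network that keeps all of $G$.

## 4 Application I: Learning Dynamics Without Positions

Section 4.1 recovers $G$ from a single context. Section 4.2 turns this into a learner for Markov chains.

### 4.1 Two Uniform Layers Recover the Autocovariance Sum

We replace the first token by a start symbol $\#$. Let $\tilde e_t\in\mathbb R^{n+1}$ be the resulting one-hot vectors, and let $s_t:=t^{-1}\sum_{j\le t}\tilde e_j$. One uniform layer computes $s_t$. A second layer measures the empirical covariance between $s_t$ and $\tilde e_t$, in which the linear sampling noise cancels.

**Theorem 4.1** (Recovery from one context). *There is a two-block GPT-2-style network with ReLU activation, positive stabilizers, zero key and query matrices and no positional encoding, with the following property. One block of coordinates of its terminal state is a nonnegative $(n+1)\times(n+1)$ matrix. Let $J$ be this matrix divided by the sum of its entries, and set*

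$$\widehat\pi:=J^\top\mathbf 1,\qquad \widehat G:=\frac{J-J\mathbf 1\mathbf 1^\top J}{(J\mathbf 1)_\#},\tag{3}$$

*both restricted to $[n]$. Under Assumption 3.1, for all $T\ge2$,*

$$\mathbb E\|\widehat\pi-\pi\|\le\frac C{\sqrt T},\qquad \mathbb E\|\widehat G-G\|\le\frac C{\sqrt{\log T}}.$$

*The weights depend only on $n$, and $C$ depends only on $n$ and $\tau_\alpha$.*

The proof is in §B.1. The probe (3) is a fixed rational function whose numerator and denominator both tend to zero. Such a singularity is necessary: the matrix $J$ converges to $\pi\pi^\top$, so a probe that is continuous there sees only $\pi$.

### 4.2 In-Context Learning of Markov Chains

Let the tokens form a stationary Markov chain with unknown transition matrix $P$. A learner outputs a probability vector $o_T$, and its risk is

$$\mathrm{Risk}_T(P):=\mathbb E\,\|o_T-P(a_T,\cdot)\|_1 .$$

For $0<\kappa<1/n$, let $\mathcal P_\kappa$ be the set of transition matrices whose entries are all at least $\kappa$.

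For an irreducible aperiodic chain, $\Gamma_h=\mathrm{diag}(\pi)(P^h-\mathbf 1\pi^\top)$. Summing the geometric series gives $\mathrm{diag}(\pi)^{-1}G+\mathbf 1\pi^\top=(I-P+\mathbf 1\pi^\top)^{-1}$, and hence

$$P=I+\mathbf 1\pi^\top-\big(\mathrm{diag}(\pi)^{-1}G+\mathbf 1\pi^\top\big)^{-1}.\tag{4}$$

**Corollary 4.2** (A position-free learner). *A fixed function of the terminal state in Theorem 4.1 achieves*

$$\mathrm{Risk}_T(P)\le C/\sqrt{\log T}$$

*for every irreducible aperiodic $P$. The constant is uniform over each $\mathcal P_\kappa$. The bound persists if every attention output is perturbed by $O(T^{-3})$.*

The proof is in §B.2.

## 5 Application II: How Many Transitions a Context Is Worth

Counting all transitions would give risk $O(T^{-1/2})$. Section 5.1 identifies what prevents attention from doing this. Section 5.2 determines the best attainable rate.

### 5.1 Attention as a Reversible Summary

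An exact real number can encode a whole context, so a lower bound against arbitrary probes needs a limit on precision. We impose it by adding a small noise to the attention outputs.

**Definition 5.1** (Transformer with $p$ bits of precision). *A Transformer of type $(L,d_k,d_v,B,p)$ has $L$ heads, evaluated in order. At position $t$, head $\ell$ computes $q_t^\ell,k_t^\ell\in\mathbb R^{d_k}$ and $v_t^\ell\in[-1,1]^{d_v}$, with $\|q_t^\ell\|_1\le B$ and $\|k_t^\ell\|_\infty\le1$, as arbitrary measurable functions of $(T,t,a_t,y_t^1,\dots,y_t^{\ell-1})$. It returns*

$$y_t^\ell=\frac{\sum_{j\le t}e^{\langle q_t^\ell,k_j^\ell\rangle}v_j^\ell}{\sum_{j\le t}e^{\langle q_t^\ell,k_j^\ell\rangle}}+2^{-p}\omega_t^\ell,$$

*where the $\omega_t^\ell$ are independent and uniform on $[-1,1]^{d_v}$. The output $o_T$ is an arbitrary measurable function of $(T,a_T,y_T^1,\dots,y_T^L)$.*

This class allows multi-head layers, absolute and rotary positional encodings, feed-forward networks of any size, hard routing, and normalization without a stabilizer. Uniform attention is the case $d_k=0$. The class excludes sliding windows, unbounded distance biases and convolutions over positions.

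A *reversible summary with memory $M$* is a sequence of states $S_0,\dots,S_T$ with three properties:

- $S_0$ is constant, and $S_t$ is a function of $(t,S_{t-1},a_t)$.
- $S_{t-1}$ is a function of $(t,S_t,a_t)$.
- $S_T$ takes at most $e^M$ values.

**Lemma 5.2** (Reduction to a reversible summary). *Fix $L,d_k,d_v,B$, and let $p\ge\log_2T\ge2$. Every Transformer of type $(L,d_k,d_v,B,p)$ has a surrogate with the following properties.*

(a) *On every input, the joint laws of all attention outputs in the two networks differ by at most $T^{-2}$ in total variation.*

(b) *For each value of the noise, the surrogate's outputs at position $t$ are functions of $(S_t,a_t)$, where $(S_t)$ is a reversible summary with memory $M\le Cp\,(p/\log p)^{d_k}$.*

The proof is in §C.1. This memory is large enough to hold every transition count. The obstacle is reversibility, since a transition counter must overwrite its record of the previous token at each step. The next result shows that no other method avoids this cost.

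**Proposition 5.3** (Information in a reversible summary). *Let $P,P'\in\mathcal P_\kappa$ have the same stationary law, and suppose that $\theta:=\max_{a,b}|P_{ab}-P'_{ab}|\le\kappa$. Every reversible summary with memory $M$ satisfies*

$$\mathrm{KL}\big(\mathrm{Law}_P(S_T,a_T)\,\big\|\,\mathrm{Law}_{P'}(S_T,a_T)\big)\le\frac{2\theta^2}{\kappa^2}\,M.\tag{5}$$

The proof is in §C.2. For the full token sequence, the divergence has order $\theta^2T$. In (5), the memory takes the place of the context length.

### 5.2 The Optimal Rate

**Theorem 5.4** (Effective sample size). *Fix $n\ge2$, $\kappa\in(0,1/n)$, $d_k\ge0$, $B>0$, $L\ge3$ and $d_v\ge n^2$. Set*

$$N:=p\,(p/\log p)^{d_k}.$$

*For all large $T$ and all $p$ with $5\log_2T\le p\le T^{1/(2d_k+2)}$,*

$$\frac c{\sqrt N}\ \le\ \inf\ \sup_{P\in\mathcal P_\kappa}\mathrm{Risk}_T(P)\ \le\ \frac C{\sqrt N},$$

*where the infimum runs over Transformers of type $(L,d_k,d_v,B,p)$, and $c,C$ do not depend on $p$ or $T$.*

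*The lower bound holds for all fixed $L,d_v$ and all $p\ge\log_2T$. It also holds for the average risk under any prior whose density is bounded below on some open set, such as a Dirichlet prior on the rows.*

The proof is in §C.3. For $p=A\log_2T$ with a constant $A\ge5$, the context is worth

$$N\asymp\frac{(\log T)^{d_k+1}}{(\log\log T)^{d_k}}$$

transitions. Taking $d_k=0$ shows that the learner of Corollary 4.2 is rate-optimal among uniform-attention networks of any fixed size at logarithmic precision. This remains true when the competitors have arbitrary positional encodings and are redesigned for each $T$.

**Remark 5.5** (Scope of the lower bound). *The lower bound, with $p$ of order $\log T$, also covers noiseless networks whose positionwise maps and probe have Lipschitz constants polynomial in $T$. This includes the architecture of Anonymous (2026). In the model of Definition 5.1, the bound also holds if the network generates polynomially many further tokens before answering. The proofs are in §C.4.*

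## 6 Conclusion

Temporal dependence disappears from the long-context limit of a Transformer but survives in its first nonlinear correction, as a readout of the summed autocovariances. This signal suffices to learn any irreducible aperiodic Markov chain in context. With bounded logits and logarithmic precision, no choice of positional encoding or feed-forward map raises the effective sample size above a power of $\log T$.

These results are asymptotic and concern representation, not training. For $d_k\ge1$, the matching construction uses positionwise maps that depend on $T$. Whether fixed weights with nonuniform attention can improve on $\log T$ samples remains open.

# Appendix

## A Proofs of Section 3

### A.1 Auxiliary estimates

Set $\alpha(0):=1$. We use the standard inequality $|\mathrm{Cov}(U,V)|\le4\alpha(h)\|U\|_\infty\|V\|_\infty$ for variables separated by lag $h$ (Rio, 2017). For deterministic $b_t$ and $|f|\le1$, it gives

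$$\mathrm{Var}\Big(\sum_tb_tf(a_t)\Big)\le C\sum_tb_t^2.\tag{6}$$

Since $\sqrt{\alpha}$ is nonincreasing and summable, $h^2\alpha(h)\le\tau_\alpha^2$ and $\sum_hh\alpha(h)\le\tau_\alpha^2$.

**Fourth cumulants.** Let $Y_1,\dots,Y_4$ be coordinates of $\xi$ at times $i_1\le\dots\le i_4$, and put $r_{uv}:=\mathbb E[Y_uY_v]$. Their joint cumulant satisfies

$$\big|\mathbb E[Y_1Y_2Y_3Y_4]-r_{12}r_{34}-r_{13}r_{24}-r_{14}r_{23}\big|\le C\alpha\big(\lceil(i_4-i_1)/3\rceil\big).\tag{7}$$

To see this, let $g$ be the largest gap between consecutive times. If it is an outer gap, each of the four terms is $O(\alpha(g))$. If it is the middle gap, the first two terms form a covariance across it, and each of the last two is $O(\alpha(g))$.

By (6) and (7), the fourth moment of a coordinate of $\sum_{j\le t}\xi_j$ is at most

$$Ct^2+Ct\sum_{D<t}(D+1)^2\alpha(\lceil D/3\rceil)\le Ct^2.$$

Minkowski's inequality and the boundedness of the $Z_t^k$ then give, for each $k\ge1$,

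$$Z_t^k=O_4(t^{-1/2}),\qquad\|Z_{t+1}^k-Z_t^k\|\le C/t.\tag{8}$$

**Lemma A.1** (Slowly varying weights). *Suppose real random variables $r_t$ satisfy $r_t=O_2(1/t)$ and $r_{t+1}-r_t=O_1(t^{-3/2})$. Then $\sum_{t\le T}r_t\xi_t=O_1(1)$.*

*Proof.* Partition the positive integers into consecutive blocks, where the block starting at $s$ has length $b=\lceil s^{1/4}\rceil$. On the part of this block that lies in $[1,T]$, write $r_t=r_s+(r_t-r_s)$. By Cauchy–Schwarz and (6), its contribution has $L^1$ norm at most

$$C\big(s^{-1}b^{1/2}+b^2s^{-3/2}\big)\le Cb\,s^{-9/8}.$$

The sum over blocks is at most $C\sum_tt^{-9/8}<\infty$. □

By (8), the lemma applies when $r_t$ is the product of a coordinate of $Z_t^k$ and a coordinate of $Z_t^l$, with $k,l\ge1$.

### A.2 Proof of Lemma 3.2

For $k\ge1$, write $Z_t^k=\sum_{s\le t}c_k(t,s)\xi_s$. The weights are nonnegative and sum to one, and induction on $k$ gives

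$$c_k(t,s)\le\frac1t\Big(\sum_{j=s}^t\frac1j\Big)^{k-1}\le\frac{(1+\log(t/s))^{k-1}}t .$$

Hence $c_k(t,s)\le C(st)^{-1/2}$ and $\sum_sc_k(t,s)^2\le C/t$.

**The mean when $l=0$.** We have

$$\mathbb EW_T^{k,0}=\sum_{h<T}\Gamma_h\sum_{s\le T-h}c_k(s+h,s).$$

For $k=1$, the inner sum is $\lambda_T+O(1+h)$. For $k\ge2$ it is $O(1+h)$, because each term with $s\le h$ is at most $1$ and each term with $s>h$ is at most $(h+1)/s^2$. Since $\sum_h(1+h)\|\Gamma_h\|\le C$, it follows that $\mathbb EW_T^{k,0}=\lambda_TG^{k,0}+O(1)$.

**The variance when $l=0$.** The variance of an entry of $W_T^{k,0}$ is

$$\sum_{s\le t\le T}\ \sum_{s'\le t'\le T}c_k(t,s)\,c_k(t',s')\,\mathrm{Cov}(\xi_{s,a}\xi_{t,b},\ \xi_{s',a}\xi_{t',b}).$$

Each covariance is the sum of two products of pair covariances and one fourth cumulant. By $cc'\le(c^2+c'^2)/2$ and the summability of $\alpha$, the products contribute at most $C\sum_{s\le t\le T}c_k(t,s)^2\le C\lambda_T$.

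For the cumulants, let $i$ and $i+D$ be the smallest and largest of the four times. We have $\sum_{j=i}^{i+D}j^{-1/2}\le2(D+1)(i+D)^{-1/2}$. So by (7), the cumulants contribute at most

$$C\sum_{D\ge0}\alpha(\lceil D/3\rceil)\sum_{i\ge1}\frac{(D+1)^2}{i^{1/2}(i+D)^{3/2}}\le C\sum_{D\ge0}(D+1)\,\alpha(\lceil D/3\rceil)\le C .$$

This proves the case $l=0$. The case $k=0$ follows by transposition.

**The case $k,l\ge1$.** Put $U_t^k:=Z_t^{k-1}-Z_t^k$. For $t\ge2$ we have $Z_{t-1}^k=Z_t^k-U_t^k/(t-1)$, and therefore

$$tZ_t^k(Z_t^l)^\top-(t-1)Z_{t-1}^k(Z_{t-1}^l)^\top=Z_t^{k-1}(Z_t^l)^\top+Z_t^k(Z_t^{l-1})^\top-Z_t^k(Z_t^l)^\top-\frac{U_t^k(U_t^l)^\top}{t-1}.$$

Sum over $2\le t\le T$. The left side telescopes to $O_1(1)$ by (8). The final fraction is $O_1(t^{-3/2})$ unless $k=l=1$. In that case it equals $\xi_t\xi_t^\top/(t-1)+O_1(t^{-3/2})$, whose sum is $\lambda_T\Gamma_0+O_1(1)$ by (6). Thus

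$$W_T^{k,l}=W_T^{k-1,l}+W_T^{k,l-1}-\mathbf 1_{\{k=l=1\}}\lambda_T\Gamma_0+O_1(1),$$

and induction on $k+l$ finishes the proof. □

### A.3 Proof of Theorem 3.3

Say that a sequence $Y_t$ has *order* $r\ge1$ if $Y_t=O_4(t^{-1/2})$ and

$$Y_t=\sum_{k=1}^rA_k(a_t)Z_t^k+\rho_t,\qquad\rho_t=O_2(\lambda_t^{r-1}/t),$$

and if, when $r\ge2$, we also have

$$\rho_t=\frac{\lambda_t^{r-1}}tR(a_t;G)+O_1(\lambda_t^{r-3/2}/t).$$

Here the $A_k$ and the affine maps $R(a;\cdot)$ may depend on the source only through $\pi$. Three facts follow from the definition.

- Order $r$ is preserved by addition and by multiplication by a matrix that depends on $a_t$.
- Order $r$ implies order $r+1$, with $R=0$.
- A uniformly bounded sequence that is $O_2(1/t)$ has every order.

For smooth $\phi$, define

$$\delta_t^\ell:=x_t^\ell-\widehat x^\ell(a_t),\qquad\Delta_t^\ell(\phi):=\frac1t\sum_{j\le t}\phi(x_j^\ell)-\sum_b\pi_b\,\phi(\widehat x^\ell(b)).$$

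We prove by induction that $\delta^\ell$ has order $\ell$. For $\ell=L$ this is (1).

**Step 1: if $\delta^\ell$ and every $\Delta^\ell(\phi)$ have order $\ell+1$, then so does $\delta^{\ell+1}$.**

Put $\psi_a:=\psi^\ell(\widehat x^\ell(a),\cdot)$ and $\psi_a':=\partial_1\psi^\ell(\widehat x^\ell(a),\cdot)$. On the event $a_t=a$, expand $\psi^\ell$ in its first argument and then expand $F^\ell$. This writes $\delta_t^{\ell+1}$ as a linear function of $\delta_t^\ell$ and $\Delta_t^\ell(\psi_a)$, plus a remainder of norm at most

$$C\big(\|\delta_t^\ell\|^2+\|\Delta_t^\ell(\psi_a)\|^2+\|\Delta_t^\ell(\psi_a')\|^2\big).$$

The remainder is bounded and $O_2(1/t)$, so the claim follows from the three facts.

**The base case.** We have $\delta^0=0$, and $\Delta_t^0(\phi)$ is linear in $Z_t^1$. Hence $\delta^1$ has order $1$. Moreover, for each value of $a_t$, the state $x_t^1$ is a smooth function of $Z_t^1$. Its remainder $\rho_t$ is therefore a quadratic form in $Z_t^1$, with coefficients depending on $a_t$, plus $O_1(t^{-3/2})$.

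**Step 2: if $\delta^\ell$ has order $\ell\ge1$, then every $\Delta^\ell(\phi)$ has order $\ell+1$.**

We may take $\phi$ scalar. The $L^4$ bound follows from (8), the Lipschitz property of $\phi$ and Minkowski's inequality. Write $\delta_j^\ell=u_j+\rho_j$, where $u_j$ is the linear part, and set $\widehat x_j:=\widehat x^\ell(a_j)$. Then

$$\phi(x_j^\ell)=\phi(\widehat x_j)+\nabla\phi(\widehat x_j)^\top u_j+\eta_j+\nabla\phi(\widehat x_j)^\top\rho_j,\qquad|\eta_j|\le C\|\delta_j^\ell\|^2 .$$

We average the four terms over $j\le t$, using that every function of a token satisfies

$$f(a_j)=f^\top\pi+f^\top\xi_j.\tag{9}$$

(i) The average of the first term, minus its expectation, is linear in $Z_t^1$.

(ii) By (9), the second term averages to a linear function of $Z_t^2,\dots,Z_t^{\ell+1}$ plus a linear function of the matrices $W_t^{k,0}/t$. By Lemma 3.2, the latter is $O_2(\lambda_t/t)$ and has the form

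$$\frac{\lambda_t}t\cdot(\text{an affine function of }G)+O_1(\lambda_t^{1/2}/t).\tag{10}$$

(iii) Since $\eta_j=O_2(1/j)$, the third term averages to $O_2(\lambda_t/t)$. Taylor's theorem and Cauchy–Schwarz also give

$$\eta_j=\tfrac12u_j^\top\nabla^2\phi(\widehat x_j)u_j+O_1(\lambda_j^{\ell-1}j^{-3/2}),$$

and these errors are summable. Apply (9) to the coefficients of the quadratic form. The constant parts give a linear function of the matrices $W_t^{k,l}/t$. The centered parts give $O_1(1/t)$ by Lemma A.1. So this average also has the form (10).

(iv) The fourth term averages to $O_2(\lambda_t^\ell/t)$. If $\ell=1$, the description of $\rho_j$ in the base case lets us argue as in (iii), and the average has the form (10). If $\ell\ge2$, use (6), (9) and $\sum_{j\le t}\lambda_j^{\ell-1}/j=\lambda_t^\ell/\ell+O(1)$. The average then equals

$$\frac{\lambda_t^\ell}{\ell\,t}\sum_b\pi_b\,\nabla\phi(\widehat x^\ell(b))^\top R(b;G)+O_1(\lambda_t^{\ell-1/2}/t).$$

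For $\ell=1$, the terms of the form (10) give order $2$. For $\ell\ge2$, they are absorbed into the error in (iv). This proves Step 2, and hence (1).

Finally, the bound $c_k(T,s)\le C(sT)^{-1/2}$ gives

$$\big\|\mathbb E[\mathbf 1_{\{a_T=a\}}Z_T^k]\big\|\le C\sum_{s\le T}(sT)^{-1/2}\alpha(T-s)\le C/T,$$

where the last step splits the sum at $s=T/2$. Taking conditional expectations in (1) proves (2). □

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

**The network.** The residual stream is $(z,-z)$, where $z\in\mathbb R^D$ has four slots: two vectors in $\mathbb R^{n+1}$ and two $(n+1)\times(n+1)$ matrices. The stream has mean zero. A layer normalization with unit gain, zero bias and a fixed stabilizer $\varepsilon>0$ therefore multiplies it by $g(\|z\|^2)$, where $g(u):=(u/D+\varepsilon)^{-1/2}$.

The embedding is $z=(\tilde e_t,0,0,0)$. The first value matrix undoes the constant factor $g(1)$ and copies slot 1 into slot 2. After uniform attention, $z=(\tilde e_t,s_t,0,0)$.

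The normalization before the MLP multiplies by $w_1(s_t):=g(1+\|s_t\|^2)$. For a one-hot vector $e$ and $s\in[0,1]^{n+1}$,

$$\mathrm{ReLU}\Big(s_a-\sum_{b'\ne b}e_{b'}\Big)=s_ae_b .$$

Since ReLU is positively homogeneous, the MLP can write $w_1(s_t)\,s_t\tilde e_t^\top$ into slot 3.

In the second block, the normalization multiplies by $w_2(s_t):=g\big(1+(1+w_1(s_t)^2)\|s_t\|^2\big)$. The value matrix copies slot 3 into slot 4, and the MLP is zero. Slot 4 of the terminal state is thus

$$\frac1T\sum_{t\le T}w(s_t)\,s_t\tilde e_t^\top,\qquad w:=w_1w_2 .$$

On the simplex, $w$ is Lipschitz and lies between two positive constants.

**The estimate.** Extend $\pi$ and $\xi_t$ by a zero in coordinate $\#$. Rescaling $w$ does not change $J$, so assume that $w(\pi)=1$. Put

$$w_t:=w(s_t),\qquad\tilde\xi_t:=\tilde e_t-\pi,\qquad\zeta_t:=s_t-\pi=Z_t^1+(\tilde e_1-e_1)/t .$$

Then $\tilde\xi_t=\xi_t$ for $t\ge2$, $\zeta_t=O_4(t^{-1/2})$ and $|w_t-1|\le C\|\zeta_t\|$. Also $(s_t)_\#=1/t$. A covariance is unchanged by translation, so (3) becomes

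$$\widehat G=\frac{\sum_tw_t\zeta_t\tilde\xi_t^\top-\big(\sum_tw_t\zeta_t\big)\big(\sum_tw_t\tilde\xi_t\big)^\top\big/\sum_tw_t}{\sum_tw_t/t}.\tag{11}$$

By (6) and Minkowski's inequality, both $\sum_tw_t\zeta_t$ and $\sum_tw_t\tilde\xi_t$ are $O_2(\sqrt T)$. Since $\sum_tw_t\ge cT$, this proves the bound on $\widehat\pi$. It also shows that the second term in the numerator of (11) is $O_1(1)$.

For the first term, set

$$r_t:=w_t\zeta_t-Z_t^1=(w_t-1)\zeta_t+(\tilde e_1-e_1)/t .$$

Then $r_t=O_2(1/t)$. Both $w_t$ and $\zeta_t$ change by at most $C/t$ in one step, so $r_{t+1}-r_t=O_1(t^{-3/2})$. Lemmas A.1 and 3.2 now give

$$\sum_tw_t\zeta_t\tilde\xi_t^\top=W_T^{1,0}+O_1(1)=\lambda_TG+O_1(\lambda_T^{1/2}).$$

The denominator of (11) equals $\lambda_T+O_1(1)$ and is always at least $c\lambda_T$. Hence $\widehat G-G=O_1(\lambda_T^{-1/2})$. □

### B.2 Proof of Corollary 4.2

Substitute $(\widehat\pi,\widehat G)$ into (4) and project each row onto the simplex. If (4) is undefined, use uniform rows. Output the row indexed by $a_T$, which is the largest coordinate of slot 1.

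The resulting matrix is a bounded function of $(\widehat\pi,\widehat G)$. This function is Lipschitz near $(\pi,G)$, where it equals $P$. Its error is therefore always at most $C(\|\widehat\pi-\pi\|+\|\widehat G-G\|)$. Irreducible aperiodic chains mix geometrically, so Theorem 4.1 applies. On $\mathcal P_\kappa$, the constants are uniform by compactness and the bound $\alpha(h)\le(1-n\kappa)^h$.

The positionwise maps are Lipschitz and each attention layer is an average. Perturbations of size $O(T^{-3})$ therefore change $J$ by $O(T^{-3})$. Since $(J\mathbf 1)_\#\ge c/T$, they change $\widehat G$ by $O(1/T)$. □

## C Proofs of Section 5

### C.1 Proof of Lemma 5.2

Set $\epsilon:=(4Ld_vT^3e^{2B}2^p)^{-1}$, and let $m\ge0$ be the least integer with $B^{m+1}/(m+1)!\le\epsilon$. Then $\log(1/\epsilon)=O(p)$ and $m=O(p/\log p)$.

Give each value vector an extra coordinate $v_{j,0}^\ell:=1$. Let $[u]_\epsilon$ denote $u$ rounded toward zero to a multiple of $\epsilon$. The state $S_t$ consists of the registers

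$$S_t^{\ell,\gamma,i}:=\sum_{j\le t}\big[(k_j^\ell)^\gamma\,v_{j,i}^\ell\big]_\epsilon,\qquad\ell\le L,\quad\gamma\in\mathbb N^{d_k},\ |\gamma|\le m,\quad0\le i\le d_v .$$

The surrogate uses the original positionwise maps. In coordinate $i$ of head $\ell$, it returns $\widetilde Y_i/\widetilde Y_0+2^{-p}\omega_{t,i}^\ell$, where

$$\widetilde Y_i:=\frac1t\sum_{|\gamma|\le m}\frac{(q_t^\ell)^\gamma}{\gamma!}\,S_t^{\ell,\gamma,i}.$$

**Part (a).** Suppose all earlier outputs of the two networks agree, and put $Y_i:=t^{-1}\sum_{j\le t}e^{\langle q_t^\ell,k_j^\ell\rangle}v_{j,i}^\ell$. Taylor truncation and rounding each contribute at most $e^B\epsilon$ to $|\widetilde Y_i-Y_i|$. Since $Y_0\ge e^{-B}$ and $|Y_i|\le Y_0$, we get $\widetilde Y_0\ge e^{-B}/2$ and

$$|\widetilde Y_i/\widetilde Y_0-Y_i/Y_0|\le8e^{2B}\epsilon .$$

The two noisy outputs are uniform on cubes of side $2^{1-p}$. They can thus be coupled to agree except with probability $4d_ve^{2B}2^p\epsilon$. A union bound over the $LT$ outputs gives $T^{-2}$.

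**Part (b).** Fix the noise. Processing the heads in order computes $S_t$ from $(S_{t-1},a_t)$.

Conversely, suppose $(S_t,a_t)$ is given. The token determines $q_t^1,k_t^1,v_t^1$, and the registers of head 1 then determine $y_t^1$. This determines $q_t^2,k_t^2,v_t^2$, then $y_t^2$, and so on. We recover every output at position $t$ and every increment added at that position. Subtracting the increments gives $S_{t-1}$.

Each register takes at most $2T/\epsilon+1$ values, so we may take

$$M=L(d_v+1)\binom{m+d_k}{d_k}\log(2T/\epsilon+1)\le Cp\,(p/\log p)^{d_k}.\qquad□$$

### C.2 Proof of Proposition 5.3

In this proof, distributions are row vectors, $H$ is entropy and $I$ is mutual information. Let $\mu_t$ and $\nu_t$ be the conditional laws of $a_t$ given $S_t$, under $P$ and $P'$ respectively. By the Markov property, the conditional laws of $a_{t+1}$ given $S_t$ are $\mu_tP$ and $\nu_tP'$.

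**Step 1: the summary knows little about the current token.** Work under $P$. The pairs $(S_{t-1},a_t)$ and $(S_t,a_t)$ determine each other, so they have the same entropy. Hence

$$I(S_t;a_t)-I(S_{t-1};a_t)=H(S_t)-H(S_{t-1}).$$

Write $P=(1-n\kappa)\bar P+\kappa\mathbf 1\mathbf 1^\top$ with $\bar P$ stochastic. Joint convexity and data processing give $\mathrm{KL}(\mu P\|\pi)\le(1-n\kappa)\mathrm{KL}(\mu\|\pi)$ for every $\mu$. Thus $I(S_t;a_{t+1})\le(1-n\kappa)I(S_t;a_t)$. Summing the displayed identity over $t$ yields

$$\sum_{t\le T}I(S_t;a_t)\le\frac{H(S_T)}{n\kappa}\le\frac M{n\kappa}.\tag{12}$$

**Step 2: one transition.** Let $\mu,\nu$ be distributions, and set $\Delta:=\mu(P-P')$. Then $\sum_b\Delta_b=0$ and $|\Delta_b|\le\theta\le\kappa$. The stationary laws agree, so we also have $\Delta=(\mu-\pi)(P-P')$. Pinsker's inequality then gives

$$\Delta_b^2\le\theta^2\|\mu-\pi\|_1^2\le2\theta^2\,\mathrm{KL}(\mu\|\pi).$$

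Write $P'=(1-n\kappa)\bar P'+\kappa\mathbf 1\mathbf 1^\top$, so that

$$(\mu P)_b=(1-n\kappa)(\mu\bar P')_b+(\kappa+\Delta_b),\qquad(\nu P')_b=(1-n\kappa)(\nu\bar P')_b+\kappa .$$

The log-sum inequality, data processing and $\log(1+u)\le u$ give

$$\begin{aligned}\mathrm{KL}(\mu P\|\nu P')&\le\mathrm{KL}(\mu\|\nu)+\sum_b(\kappa+\Delta_b)\log(1+\Delta_b/\kappa)\\&\le\mathrm{KL}(\mu\|\nu)+\frac{2n\theta^2}\kappa\,\mathrm{KL}(\mu\|\pi).\end{aligned}\tag{13}$$

**Step 3: telescoping.** Let $E_t$ be the divergence between the two laws of $(S_t,a_t)$. Then $E_1=0$. By reversibility, $E_{t+1}$ is also the divergence between the two laws of $(S_t,a_{t+1})$. Apply the chain rule to both, conditioning on $S_t$. The marginal terms cancel, and (13) gives

$$E_{t+1}-E_t=\mathbb E_P\big[\mathrm{KL}(\mu_tP\|\nu_tP')-\mathrm{KL}(\mu_t\|\nu_t)\big]\le\frac{2n\theta^2}\kappa\,I(S_t;a_t).$$

Summing over $t$ and using (12) proves (5). □

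### C.3 Proof of Theorem 5.4

**Lower bound.** Parametrize a positive chain by its pair law $\Pi=\mathrm{diag}(\pi)P$. This is a diffeomorphism onto the positive matrices in the affine space

$$\{\Pi:\ \mathbf 1^\top\Pi\mathbf 1=1,\ \ \Pi\mathbf 1=\Pi^\top\mathbf 1\}.$$

Fix a ball $\mathcal B$ in this space such that the concentric ball of twice the radius corresponds to chains in $\mathcal P_\kappa$. For the statement about priors, choose $\kappa$ and $\mathcal B$ so that the prior density is also bounded below on the larger ball.

Let $M\ge1$ be the memory in Lemma 5.2, and let $u:=(1,-1,0,\dots,0)^\top$. Set $\eta:=c_0/\sqrt M$ for a small constant $c_0\le\kappa^3/4$. For $\Pi\in\mathcal B$, the matrix $\Pi':=\Pi+\eta uu^\top$ lies in the larger ball. The corresponding chains $P,P'$ have the same stationary law and satisfy $\theta\le\eta/\kappa\le\kappa$. Their first rows are at $\ell^1$ distance at least $2\eta$.

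Apply Proposition 5.3 to the surrogate for each value of the noise. By Pinsker's inequality and Lemma 5.2(a), the two laws of $(a_T,o_T)$ differ in total variation by at most

$$\eta\sqrt M/\kappa^2+2T^{-2}\le\kappa/2$$

for large $T$. Since $\pi_1\ge\kappa$, the minimum of the two laws gives mass at least $\kappa/2$ to the event $a_T=1$. The triangle inequality then yields

$$\mathrm{Risk}_T(P)+\mathrm{Risk}_T(P')\ge\kappa\eta\ge c/\sqrt N .$$

This proves the minimax lower bound. Integrating over $\Pi\in\mathcal B$ proves the bound for priors, because translation preserves Lebesgue measure.

**Upper bound.** The first head stores a prefix of the context, the second decodes it block by block, and the third counts transitions. Write $d=d_k$ and set

$$r:=\Big\lfloor\frac p{4\log_2n}\Big\rfloor,\qquad m:=\Big\lfloor\frac{c_1p}{\log p}\Big\rfloor,\qquad\mathcal I:=\{0,\dots,m-1\}^d,$$

where $c_1>0$ is a small constant. Fix an ordering of $\mathcal I$. The upper limit on $p$ ensures that $rm^d+m^{2d}\le T$ for large $T$.

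*Storing.* Split the first $rm^d$ positions into blocks of length $r$, indexed by $i\in\mathcal I$. In head 1, a token $a$ at place $s\in\{1,\dots,r\}$ of block $i$ has key $i/m$ and scalar value $(a-1)n^{-s}$. All later positions have zero keys and values. The sum $z_i$ of the values in block $i$ is a multiple of $n^{-r}$, and its base-$n$ digits spell the block.

At any later position, a query $q$ has numerator

$$f(q):=\sum_{i\in\mathcal I}z_i\,e^{\langle q,i\rangle/m}.$$

Its denominator is at most $Te^B$ and does not depend on the tokens. Multiplying the output by this denominator gives a number $\widehat f(q)$ with

$$|\widehat f(q)-f(q)|\le Te^B2^{-p},\qquad|\widehat f(q)|\le2Te^B .$$

*Interpolating.* For $d\ge1$, put $\beta:=B/d$ and $q_j:=\beta j/m$ for $j\in\mathcal I$. Then

$$f(q_j)=\sum_{i\in\mathcal I}z_i\prod_{h=1}^d\chi_{i_h}^{\,j_h},\qquad\chi_s:=e^{\beta s/m^2}.$$

The nodes $\chi_0,\dots,\chi_{m-1}$ lie in $[1,e^\beta]$ and are at least $\beta/m^2$ apart. So the coefficients of each of their Lagrange polynomials have $\ell^1$ norm at most $((1+e^\beta)m^2/\beta)^m$. Taking tensor products gives numbers $b_{ij}$ with

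$$z_i=\sum_jb_{ij}f(q_j),\qquad\sum_j|b_{ij}|\le\big((1+e^\beta)m^2/\beta\big)^{md}\le2^{p/4},$$

where the last inequality holds for small $c_1$. For $d=0$, there is one block and one coefficient, equal to $1$.

*Decoding.* Split the next $m^{2d}$ positions into windows indexed by $i\in\mathcal I$, with the places in each window indexed by $j\in\mathcal I$. At place $j$ of window $i$, head 1 uses the query $q_j$. Head 2 is uniform and receives the value

$$(b_{ij}-b_{i^-j})\,\widehat f(q_j)/\Lambda\in[-1,1],\qquad\Lambda:=4Te^B2^{p/4}.$$

Here $i^-$ is the predecessor of $i$, and $b_{i^-j}:=0$ in the first window. All other values of head 2 are zero.

Each value differs by at most $2^{-p}$ from its version with $f$ in place of $\widehat f$. Up to the last position $t$ of window $i$, the sum of these exact versions telescopes to $z_i/\Lambda$. Multiplying the output of head 2 by $t\Lambda$ therefore gives $z_i$ with error at most

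$$2T\Lambda2^{-p}=8e^BT^22^{-3p/4}<\tfrac12\,2^{-p/4}\le\tfrac12\,n^{-r}$$

for large $T$, because $p\ge5\log_2T$. Rounding recovers block $i$ exactly.

*Counting.* Head 3 is uniform. Its value at the end of window $i$ is the matrix of transition counts within block $i$, divided by $r$. Its other values are zero. Multiplying its output at position $T$ by $rT$ and rounding gives the total counts exactly, since $rT2^{-p}<1/2$.

These counts cover $N':=(r-1)m^d\asymp N$ transitions at deterministic positions. The count of the pair $(a,b)$ has mean $N'\pi_aP_{ab}$. By geometric mixing, its variance is $O(N')$ uniformly on $\mathcal P_\kappa$. Since $\pi_a\ge\kappa$, normalizing the rows, with a uniform row where there are no counts, gives expected error $O(N^{-1/2})$. □

### C.4 Proof of Remark 5.5

**Noiseless Lipschitz networks.** Suppose every query changes by at most $\delta$ in $\ell^1$, and every key and value by at most $\delta$ in $\ell^\infty$. The logits then change by at most $(1+B)\delta$, and each attention output changes by at most $(3+2B)\delta$ in $\ell^\infty$.

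If the positionwise maps and the probe are $T^A$-Lipschitz, induction over the heads shows that inserting the noise of Definition 5.1 changes $o_T$ by at most $CT^{A(L+1)}2^{-p}$. This is at most $1/T$ for a suitable $p=O(\log T)$. The lower bound therefore transfers to the noiseless network. In the architecture of Anonymous (2026), layer normalization bounds all queries, keys and values, so a constant rescaling gives the ranges in Definition 5.1.

**Generated tokens.** Apply the construction of §C.1 with horizon $T^A$, which changes $M$ by at most a constant factor. Its coupling is sequential, so it remains valid when later tokens are sampled from earlier outputs. In the surrogate, everything after position $T$ is a function of $(S_T,a_T)$ and of randomness independent of the context. By data processing, (5) bounds the divergence between the two joint laws of $a_T$ and the final answer. The lower-bound argument of §C.3 then applies unchanged. □
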